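# How Much Clearance Does Energy Shaping on SE(3) Need Under Large Disturbances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard energy-shaping controller for learned $SE(3)$ dynamics cancels the Coriolis term of the learned model. This term does no work, so the energy balance does not show its effect. We ask what it costs in obstacle clearance. We consider a fully actuated body with constant mass matrix, scalar damping and no input limits, and study the largest position error $\Gamma(\delta)$ that a disturbance of size $\delta$ can cause from rest. We prove an explicit bound on $\Gamma(\delta)$ for every $\delta$ and every error in the learned mass matrix. For an ordinary rigid body whose true and learned inertias share a principal axis, $\Gamma(\delta)=m_\theta\delta^2/(2kc^2)+O(1)$ as $\delta\to\infty$. Here $k,c$ are the position and damping gains and $m_\theta$ is the *learned* mass. Without the cancellation, the growth is linear. With exact cancellation, the growth exponent depends on the coupling between translation and rotation. It is $2$ for traceless coupling, $1$ for definite coupling, and $4/3$ for a family on the boundary of the definite case. Arbitrarily small gain changes produce all three exponents on one robot.

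**Index Terms:** passivity-based control, input-to-state stability, safe learning for control

## I. Introduction

A robot holding its position among obstacles needs enough free space to absorb disturbances. For a stable linear system, this space is proportional to the disturbance bound. For a rigid body, rotation and translation interact, and the law is not evident.

Li, Duong and Atanasov [1] control a learned $SE(3)$ Hamiltonian model by interconnection and damping assignment [2]; see also [3]. They bound the position error linearly in the disturbance and use the bound to decide which paths are safe. Their result in $\mathbb R^n$ is global. On $SE(3)$ it requires bounds on the attitude error and momentum, and a small disturbance. It does not say whether the position stays bounded beyond that range, or whether the linear law persists.

Upper bounds for related systems have a long history. Koditschek [4] obtains strict Lyapunov functions by adding a position–momentum cross term to the energy. Angeli [5] and Nunes and Hsu [6] study global input-to-state stability (ISS) of PD-controlled manipulators. Angeli, Sontag and Wang [7] show that ISS can fail through nonlinear resonance in a manipulator with unbounded inertia. Calzolari et al. [8] compute error bounds by interval arithmetic. For rigid bodies, Zinage et al. [9] combine a nonlinear function of the energy with a cross term to prove semi-global exponential stability and local ISS. Martins et al. [10] obtain global tracking with nominal robustness by hybrid feedback. We know of no earlier result that determines the growth of the worst-case error on $SE(3)$ under the controller of [1].

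In this paper, we prove matching upper and lower bounds. Our Lyapunov function has the form used in [4], [9], with a weight chosen to give the exact leading constant. The lower bounds use an analogy with a charged particle in a magnetic field. From that subject we borrow the variational treatment of closed orbits [11], [12] and the idea of a guiding-center expansion [13].

The **contribution**, under Assumptions 1 and 2 below, has three parts:

- a safety certificate for all initial states, disturbance bounds and mass errors (Thm. 1);
- the clearance of an ordinary rigid body, up to an additive constant, when the true and learned inertias share an axis (Thm. 2);
- the growth exponents $2$, $1$ and $4/3$ for three classes of exactly known mass matrices (Thm. 3).

## II. Problem Statement

Let $p\in\mathbb R^3$ and $R\in SO(3)$ be the position and orientation, and $\zeta=(v,\omega)$ the body-frame velocity. Thus $\dot p=Rv$ and $\dot R=R\hat\omega$, where $\hat\omega y=\omega\times y$. The target is $p=0$, $R=I$. The true and learned mass matrices are $M$ and $M_\theta$. Write
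$$M\zeta=(P,L),\qquad M_\theta\zeta=(P_\theta,L_\theta),\qquad (P,L)^\times\zeta=(P\times\omega,\;P\times v+L\times\omega).$$
With positive gains $k,k_R,c$, define
$$x=R^\top p,\qquad e=(kx,e_R),\qquad e_R=\tfrac{k_R}{2}(R-R^\top)^\vee,$$
so that $|e_R|\le k_R$. The controller of [1] with damping matrix $cI$ compensates the potential forces and applies the wrench $-(M_\theta\zeta)^\times\zeta-e-c\zeta$.

**Assumption 1.** The body is fully actuated, without input limits. The disturbance $d=(d_v,d_\omega)$ includes any error in the learned potential and input gain. It is measurable, with $|d(t)|\le\delta$.

**Assumption 2.** The matrices $M\succ0$ and $M_\theta\succeq0$ are constant, and the damping matrix is $cI$.

The closed loop is
$$\dot x=v+x\times\omega,\qquad M\dot\zeta=\big((M-M_\theta)\zeta\big)^\times\zeta-e-c\zeta+d. \tag{1}$$
The mass error is kept explicit, and its effect is not assumed bounded. Taking $M_\theta=0$ means omitting the cancellation.

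**Problem 1.** Let $\Gamma(\delta)$ be the supremum of $|p(t)|$ over all $t\ge0$ and all solutions of (1) with $|d|\le\delta$ that start at rest at the target. This is the radius of the smallest ball that contains the robot against every such disturbance. Determine how $\Gamma$ grows.

Asymptotic statements about $\Gamma$ refer to $\delta\to\infty$. The letter $C$ denotes positive constants that depend on the mass matrices and gains and may change from line to line.

All our lower bounds use one observation. Since $d$ enters all six channels, any motion with locally Lipschitz $\zeta$ solves (1) for the disturbance read off from that equation.

## III. Clearance with a Learned Mass Matrix

### A. Robustness analysis

Define the energy and the corresponding radius by
$$H=\tfrac12\zeta^\top M\zeta+\tfrac k2|x|^2+\tfrac{k_R}2\operatorname{tr}(I-R),\qquad \rho=\sqrt{2H/k}\ \ge|p|.$$
Differentiating along (1) gives
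$$\dot H=-c|\zeta|^2+\zeta\cdot d, \tag{2}$$
$$\tfrac{d}{dt}(x\cdot P)=v\cdot P+x\cdot(\omega\times P_\theta)-k|x|^2-c\,x\cdot v+x\cdot d_v. \tag{3}$$
In (3), the true Coriolis force has cancelled against the rotation of $x$. The remaining cubic term is the one added by the controller.

Set
$$\bar m=\lambda_{\max}(M),\qquad \mu=\max_{|\zeta|=1}|\omega\times P_\theta|,\qquad \nu=2\bar m+\frac{c^2}{2k},\qquad \ell(r)=\nu+\mu r,$$
$$g(r)=k-\frac{k\nu}{2\ell(r)}-\frac{\ell(r)\delta^2/c^2+4k_R}{r^2},\qquad F(r)=r+\frac{\nu r}{3\nu+4\mu r}.$$
On $(0,\infty)$, the function $g$ increases strictly from $-\infty$ to a positive limit. Let $\rho_\delta$ be its zero.

**Theorem 1.** *Under Assumptions 1 and 2, the function*
$$\mathcal V=x\cdot P+\frac kc\Big(\nu\rho^2+\frac23\mu\rho^3\Big)$$
*satisfies $\dot{\mathcal V}\le-\rho^2g(\rho)$ along (1) wherever $\rho>0$. Every solution exists for all $t\ge0$ and satisfies*
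$$\rho(t)\le F\big(\max\{\rho(0),\rho_\delta\}\big),\qquad \limsup_{t\to\infty}\rho(t)\le F(\rho_\delta).$$
*In particular,*
$$\Gamma(\delta)\le F(\rho_\delta)=\begin{cases}\mu\delta^2/(kc^2)+O(1),&\mu>0,\\ O(\delta),&\mu=0.\end{cases} \tag{4}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *If $M_\theta=0$ or $M_\theta=M$, then $\Gamma(\delta)\ge\delta/C$. If $M_\theta=0$, then $\Gamma(\delta)=\Theta(\delta)$ for every $M$.*

*Proof.* Keep $R=I$ and translate by a distance $D$ in unit time, along an eigenvector of the translational block of $M$, using a fixed smooth profile scaled by $D$. The quadratic term in the momentum equation vanishes, so $|d|\le CD$. For $M_\theta=0$, the upper bound is (4) with $\mu=0$. ∎

### B. Safety analysis

The certificate applies to path tracking with no smallness condition on $\delta$.

**Proposition 1.** *Suppose a rectifiable path has distance greater than $F(\rho_\delta)$ from the obstacles, and the robot starts at rest at its initial point with $R=I$. If the position target moves along the path at sufficiently small speed, no disturbance with $|d|\le\delta$ causes a collision.*

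*Proof.* Choose $r>\rho_\delta$ with $F(r)$ less than that distance. Use $x=R^\top(p-p^*(t))$, where $p^*$ is the target. This adds $-R^\top\dot p^*$ to $\dot x$.

Let $\psi$ be as in Appendix A. By (10), the level set $\mathcal V=\psi(F(r))$ is compact and $\rho\ge r$ on it. There we have $\dot{\mathcal V}\le-r^2g(r)+C|\dot p^*|$, with $C$ now also depending on $r$. For small $|\dot p^*|$ this is negative, so the sublevel set is invariant. On that set, $|p-p^*|\le\rho\le F(r)$. ∎

### C. Exact clearance of an ordinary rigid body

**Theorem 2.** *Under Assumptions 1 and 2, let $M=\operatorname{diag}(mI,J)$ and $M_\theta=\operatorname{diag}(m_\theta I,J_\theta)$, where $m_\theta>0$ and $J,J_\theta$ have a common eigenvector. Then*
$$\Gamma(\delta)=\frac{m_\theta}{2kc^2}\,\delta^2+O(1).$$
*Thus $F(\rho_\delta)-\Gamma(\delta)$ is bounded independently of $\delta$.*

The mechanism is visible in the world frame, where (1) gives
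$$m\ddot p=m_\theta(R\omega)\times\dot p-kp-c\dot p+Rd_v. \tag{5}$$
The cancellation acts as a magnetic field proportional to the spin. A torque of order $\delta$ sustains a spin of order $\delta$, and a force of order $\delta$ sustains a speed of order $\delta$. Their product holds the robot against the spring. This is why the leading coefficient contains the learned mass and not the true one.

*Proof.* Here $\mu=m_\theta/2$, so (4) gives the upper bound.

For the lower bound, let $n$ be a common unit eigenvector, with $Jn=jn$, and identify $n^\perp$ with $\mathbb C$ so that $n\times$ is multiplication by $i$. Prescribe $R=\exp(\alpha\hat n)$ and $p=re^{i\phi}$ by
$$\dot s=s^{-3},\qquad \dot\alpha=\sqrt{s^2+(2k_R/j)\cos\alpha},\qquad r=\frac{m_\theta s^2}{k},\qquad \dot\phi=-\frac sr,$$
starting from a fixed large value of $s$. Then $s\to\infty$ and $\dot\alpha=s+O(s^{-1})$.

The quadratic torque in (1) vanishes on this motion. Hence
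$$d_\omega=(j\ddot\alpha+k_R\sin\alpha+c\dot\alpha)\,n=\big(cs+O(s^{-1})\big)n.$$
Also $\dot r=O(s^{-2})$, $\dot p=(\dot r-is)e^{i\phi}$ and $\ddot p=(-k/m_\theta+O(s^{-3}))e^{i\phi}$. By (5),
$$e^{-i\phi}Rd_v=-\frac{mk}{m_\theta}+m_\theta s(s-\dot\alpha)-ics+O(s^{-1}).$$
The real part is $O(1)$ and the imaginary part is $-cs+O(s^{-1})$. Therefore
$$|d|^2=2c^2s^2+O(1)=\frac{2kc^2}{m_\theta}\,r+O(1).$$
Join the rest state to the start of this motion by a fixed smooth motion. For large $\delta$, the whole trajectory satisfies $|d|\le\delta$ until $r=m_\theta(\delta^2-C)/(2kc^2)$. ∎

## IV. Clearance with Coupled Translation and Rotation

We now let the model be exact, $M_\theta=M$, and allow a full mass matrix. Write
$$M^{-1}=\begin{bmatrix}*&A^\top\\A&S\end{bmatrix},\qquad\text{so that}\qquad \omega=AP+SL,\quad S\succ0.$$
The *coupling matrix* $A$ gives the angular velocity produced by a pure linear impulse.

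**Theorem 3.** *Under Assumptions 1 and 2, let $M_\theta=M$.*

1. *If $\operatorname{tr}A=0$, then $\Gamma(\delta)=\Theta(\delta^2)$.*
2. *If $A+A^\top$ is positive or negative definite, then $\Gamma(\delta)=\Theta(\delta)$.*
3. *If $A+A^\top$ is semidefinite of rank two, then $\Gamma(\delta)=O(\delta^{4/3})$. If $A=a(I-nn^\top)$ with $a\ne0$ and $|n|=1$, then*
$$\lim_{\delta\to\infty}\frac{\log\Gamma(\delta)}{\log\delta}=\frac43.$$

Case 1 includes every ordinary rigid body in every body frame, since a center of mass at $r_c$ gives $A=-J^{-1}\hat r_c$. It also includes every mass matrix with a mirror symmetry, such as that of a port–starboard symmetric vehicle with added mass. Indeed, a reflection $Q$ acts by $(v,\omega)\mapsto(Qv,-Qω)$, and invariance gives $A=-QAQ^\top$. Subquadratic growth therefore requires handedness. Feedback can supply it.

**Corollary 2.** *Let the plant have known mass matrix $M_0=\operatorname{diag}(mI,J)$, and apply the wrench $-(M_0\zeta)^\times\zeta-G(e+c\zeta)$ after potential compensation. Each growth exponent $1$, $4/3$, $2$ occurs for constant matrices $G$ arbitrarily close to the identity.*

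*Proof.* Let $M^{-1}$ have diagonal blocks $m^{-1}I$, $J^{-1}$ and coupling matrix $aI$, $a(I-nn^\top)$ or $0$, with $a\neq0$ small. For $G=M_0M^{-1}$, the closed loop is (1) with $M_\theta=M$ and disturbance $MM_0^{-1}d$. This invertible change affects $\delta$ only by constant factors. ∎

### A. Lower bounds

Far from the target, the spring exerts a large force in an almost fixed world direction. The robot can stay there at moderate speed if it tumbles so that this force averages out in the body frame. The next definition describes such motions in rescaled time $\tau$. Primes denote $d/d\tau$.

**Definition 1.** For $0<\varepsilon\le1\le b$, an *$(\varepsilon,b)$-holding motion* is a pair of Lipschitz maps $X:[0,\infty)\to\mathbb S^2$ and $Z=(V,\Omega):[0,\infty)\to\mathbb R^6$ such that
$$X'=X\times\Omega,\qquad |MZ'+(X,0)|\le\varepsilon,\qquad |Z|\le b,\qquad \Big|\int_0^\tau X\cdot V\Big|\le b^2.$$

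**Lemma 1.** *If an $(\varepsilon,b)$-holding motion exists, then $\Gamma(Cb^2/\varepsilon)\ge b^2/\varepsilon^2$, with $C$ independent of $\varepsilon$ and $b$.*

*Proof.* Put $w(\tau)=\int_0^\tau X\cdot V$. Let $s=(2kb^2+kt)^{1/2}$, $\dot\tau=s$, $\tau(0)=0$ and $r=s^2/k+w(\tau)$. Then $r\ge s^2/(2k)$, $\dot r=1+sX\cdot V$ and $b\le Cs$. Prescribe
$$x=rX,\qquad \zeta=sZ+\xi,\qquad \xi=\Big(X,\ \frac sr\,X\times V\Big).$$
The identity $X\times(X\times V)=(X\cdot V)X-V$ shows that $\dot x=v+x\times\omega$. Integrating $\dot R=R\hat\omega$ and setting $p=Rx$ therefore gives a valid motion.

We have $|X'|\le b$, $|Z'|\le C$, $\dot s\le C$, $s^2/r\le2k$ and $|\frac d{dt}(s/r)|\le C$. Consequently $|\xi|\le C$ and $|\dot\xi|\le Csb$. The required disturbance is
$$d=s^2\big(MZ'+(X,0)\big)+(kwX,e_R)+\dot sMZ+M\dot\xi+c\zeta,$$
so $|d|\le\varepsilon s^2+Csb$. Stop at $s^2=2kb^2/\varepsilon^2$. Until then $|d|\le Cb^2/\varepsilon$, and at that time $r\ge b^2/\varepsilon^2$.

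It remains to reach the initial values, which satisfy $|x(0)|+|\zeta(0)|\le Cb^2$. On $[-1,0]$, take $\zeta(t)=(1+t)\zeta(0)$ and solve for $x$ backward. Since $|\frac d{dt}|x||\le|v|$, we have $|x|\le Cb^2$. On $[-2,-1]$, translate from the origin to $x(-1)$, from rest to rest, with $R=I$. Both stages need only $|d|\le Cb^2$. The resulting value of $R(0)$ is immaterial, because we used only $|e_R|\le k_R$. ∎

Holding motions with no error arise from closed orbits in a magnetic field that depends affinely on position. The recent existence theorem of [14] finds closed orbits near strict local maxima of the field strength. An affine field has no such maximum, so we argue directly.

**Lemma 2.** *If $\operatorname{tr}A=0$, there are $B_0\in\mathbb R^3$ and a smooth closed unit-speed curve $\gamma$ with*
$$\gamma''=(A\gamma+B_0)\times\gamma'. \tag{6}$$

*Proof.* If $A=0$, take a unit circle. Otherwise, for loops $\gamma\in H^1(\mathbb R/\mathbb Z,\mathbb R^3)$, define the area vector and flux
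$$\mathbf a(\gamma)=\tfrac12\oint\gamma\times\gamma',\qquad \Phi(\gamma)=\tfrac13\oint(A\gamma\times\gamma)\cdot\gamma'.$$
Since $\operatorname{tr}A=0$, we have $\operatorname{curl}\frac13(Ay\times y)=Ay$. It follows that
$$D\Phi(\gamma)h=\oint(\gamma'\times A\gamma)\cdot h,\qquad \Phi(\gamma+u)=\Phi(\gamma)+Au\cdot\mathbf a(\gamma) \tag{7}$$
for constant $u$. Likewise, the variation of $u\cdot\mathbf a$ is $\oint(\gamma'\times u)\cdot h$.

Minimize $\oint|\gamma'|^2$ subject to $A^\top\mathbf a(\gamma)=0$ and $\Phi(\gamma)=1$. To see that the constraints can be met, choose a circle $\gamma_0$ and a vector $u$ with $Au\cdot\mathbf a(\gamma_0)\ne0$. Traverse $\gamma_0+u$ forward and $\gamma_0$ backward, joining them by a segment traversed both ways. This loop has zero area vector and nonzero flux, and it can be scaled to flux $1$.

By (7), the problem is translation invariant, so we may take a minimizing sequence of mean-zero loops. A subsequence converges uniformly, with derivatives converging weakly in $L^2$. Both constraints pass to the limit, so a minimizer $\gamma$ exists.

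The multiplier rule gives $(\lambda_0,\lambda_1,Au)\ne0$ with
$$\lambda_0\gamma''=(\lambda_1A\gamma+Au)\times\gamma'$$
in the weak sense. Testing against $\gamma$ yields
$$\lambda_0\oint|\gamma'|^2=3\lambda_1\Phi(\gamma)+2Au\cdot\mathbf a(\gamma)=3\lambda_1.$$
If $\lambda_0=0$, then $\lambda_1=0$ and $\gamma'$ is parallel to $Au\ne0$. The loop then lies in a line and has zero flux, a contradiction.

Thus we may take $\lambda_0=1$, and then $\lambda_1>0$. The equation shows that $\gamma$ is smooth, with constant speed $v_0>0$. For $\kappa=\sqrt{\lambda_1/v_0}$, the curve $\tau\mapsto\kappa\gamma(\tau/(\kappa v_0))$ has unit speed and satisfies (6). ∎

In the borderline case we use a different maneuver. The body spins up about $n$, slowly turns over relative to the spring force, and spins down.

**Lemma 3.** *Let $A=a(I-nn^\top)$ with $a\neq0$ and $|n|=1$. For each integer $N\ge1$ there is $C_N$ such that a $(C_N\beta^{-2N},\,C_N\beta^{2N+1})$-holding motion exists for all large real $\beta$.*

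*Proof.* See Appendix B. ∎

### B. Upper bounds

When the energy reaches a new maximum, the recent dissipation cannot exceed the work done by the disturbance. This restricts the body-frame direction of the position error.

**Lemma 4.** *There is $C_0\ge1$ with the following property. Let $\delta\ge1$ and $D\ge C_0\delta$, and suppose a trajectory in Problem 1 reaches $|p|=D$. Then there is a time interval $\mathcal I$, of length between $1$ and $3$, on which $D/2\le|x|\le\rho\le D$ and*
$$\int_{\mathcal I}|\zeta|\le\frac{3\delta}{c},\qquad \Big|\int_{\mathcal I}x^\top Ax\Big|\le C\delta D. \tag{8}$$

*Proof.* Let $t_1$ be the first time at which $\rho=D$. By (2), $\dot H\le\delta^2/(2c)-c|\zeta|^2/2$. Hence $t_1\ge3$ if $C_0$ is large. Since $H(t_1)\ge H(t_1-3)$, on $[t_1-3,t_1]$ we have
$$\int|\zeta|^2\le\frac{3\delta^2}{c^2},\qquad \int|\zeta|\le\frac{3\delta}c,\qquad H\ge\frac{kD^2}2-\frac{3\delta^2}{2c}.$$
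Choose $t_-$ in the first third and $t_+$ in the last third of this interval, with $|\zeta(t_\pm)|\le3\delta/c$. Put $\mathcal I=[t_-,t_+]$. Then $|x(t_-)|^2\ge D^2-C\delta^2$, and $|x|$ varies by at most $3\delta/c$. Thus $|x|\ge D/2$ on $\mathcal I$ if $C_0$ is large.

Equation (1) gives
$$\dot\omega=-kAx+h,\qquad |h|\le C(\delta+|\zeta|). \tag{9}$$
Therefore $\frac d{dt}(x\cdot\omega)=v\cdot\omega-kx^\top Ax+x\cdot h$. Integrate over $\mathcal I$. The boundary terms and the integrals of $v\cdot\omega$ and $x\cdot h$ are all $O(\delta D)$. ∎

If $A+A^\top$ is semidefinite of rank two, (8) keeps $x$ near one body axis most of the time. But $x$ must leave that axis often, or the momentum along it becomes too large. Counting these departures gives the next bound.

**Lemma 5.** *If $A+A^\top$ is semidefinite of rank two, then $\Gamma(\delta)\le C\delta^{4/3}$ for $\delta\ge1$.*

*Proof.* See Appendix C. ∎

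### C. Proof of Theorem 3

For case 1, take $\gamma$ from Lemma 2 and set $X=\gamma'$ and $MZ=(-\gamma,-S^{-1}B_0)$. Then $\Omega=-A\gamma-B_0$, so $X'=X\times\Omega$ and $MZ'=-(X,0)$. Moreover, $X\cdot V=-(\frac12Z^\top MZ)'$ has bounded integral. This is an $(\varepsilon,b)$-holding motion for one fixed $b$ and every $\varepsilon\in(0,1]$. Lemma 1 gives $\Gamma(\delta)\ge\delta^2/C$ for large $\delta$, and (4) gives the upper bound.

For case 2, (8) gives $D^2\le C\delta D$ whenever a distance $D\ge C_0\delta$ is reached. Thus $\Gamma(\delta)=O(\delta)$. Corollary 1 gives the lower bound.

For case 3, Lemma 5 gives the upper bound. When $A=a(I-nn^\top)$, Lemmas 1 and 3 give
$$\Gamma(CC_N\beta^{6N+2})\ge\beta^{8N+2}$$
for all large $\beta$. Hence $\liminf\log\Gamma/\log\delta\ge(4N+1)/(3N+1)$. Let $N\to\infty$. ∎

## V. Evaluation

We evaluate the formulas, without simulation, for the hexarotor of [1] with an exact model. Its parameters are $m=6.77$, $J=\operatorname{diag}(1.05,1.05,2.05)$, $k=20$, $k_R=50$ and $c=15$, in SI units.

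In the notation of [1], the certificate there requires $\delta^2<c_2k_3/(k_2k_\gamma)$. The listed parameters give $c_2=8.82$, $k_3<2.7\times10^{-6}$, $k_2>0.47$ and $k_\gamma>1/30$, so it requires $\delta<0.04$. The simulations in [1] use bounds up to $\delta=30$.

Theorem 1 covers that whole range. At $\delta=30$ we have $\mu=3.385$, $\nu=19.165$ and $g(4.85)>0$. Therefore
$$1.5\text{ m}\le\Gamma(30)\le F(4.85)<5.7\text{ m},$$
where the lower bound is the static deflection $\delta/k$. The quadratic term of Theorem 2 is about $7.5\times10^{-4}\delta^2$. It exceeds the static deflection when $\delta>2c^2/m\approx66$. Halving the damping divides this threshold by four.

## VI. Conclusion

For the fully actuated loop studied here, bounded disturbances always give bounded position errors, whatever the error in the learned mass matrix. However, cancelling the Coriolis term changes the clearance of an ordinary rigid body from linear to quadratic in the disturbance bound. Omitting the cancellation restores linear growth, and so does a small definite coupling.

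The three classes of Theorem 3 do not exhaust all mass matrices. In particular, we have not determined the exponent for general indefinite coupling with nonzero trace. In the borderline family, the two bounds match in the exponent but may differ by a factor $\delta^{o(1)}$.

## Appendix A: Proof of Theorem 1

Write $\ell=\ell(\rho)$ and $\lambda=2\ell/c$. The second term of $\mathcal V$ is a $C^1$ function of $H$ with derivative $\lambda$. By (2) and (3),
$$\dot{\mathcal V}=v\cdot P+x\cdot(\omega\times P_\theta)-k|x|^2-c\,x\cdot v-2\ell|\zeta|^2+d\cdot\big(\lambda\zeta+(x,0)\big).$$
Young's inequality bounds the last term by
$$\frac{\lambda\delta^2}{2c}+\frac c{2\lambda}|\lambda\zeta+(x,0)|^2=\frac{\ell\delta^2}{c^2}+\ell|\zeta|^2+c\,x\cdot v+\frac{c^2|x|^2}{4\ell}.$$
Since $|x|\le\rho$ and $\operatorname{tr}(I-R)\le4$, we also have
$$v\cdot P\le\bar m|\zeta|^2,\qquad x\cdot(\omega\times P_\theta)\le\mu\rho|\zeta|^2,\qquad -k|x|^2\le-k\rho^2+\bar m|\zeta|^2+4k_R.$$
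The terms in $x\cdot v$ cancel, and the total coefficient of $|\zeta|^2$ is $2\bar m+\mu\rho-\ell\le0$. Using $c^2\le2k\nu$, we obtain $\dot{\mathcal V}\le-\rho^2g(\rho)$.

*Invariant sets.* From $|P|^2\le\bar m\,\zeta^\top M\zeta$ and $\nu\ge2c\sqrt{\bar m/k}$, we get
$$|x\cdot P|\le\tfrac12\sqrt{\bar mk}\,\rho^2\le\frac{k\nu}{4c}\rho^2.$$
Let $\psi(r)=\frac kc\big(\frac34\nu r^2+\frac23\mu r^3\big)$. It is increasing and convex for $r\ge0$, and $\psi'(r)(F(r)-r)=k\nu r^2/(2c)$. Hence
$$\psi(\rho)\le\mathcal V\le\psi(\rho)+\frac{k\nu}{2c}\rho^2\le\psi(F(\rho)). \tag{10}$$

The function $F$ is increasing. If $r\ge\rho_\delta$ and $\mathcal V>\psi(F(r))$, then $\rho>r$, so $\dot{\mathcal V}<-r^2g(r)\le0$. The compact set $\{\mathcal V\le\psi(F(r))\}$ is therefore forward invariant. It is reached in finite time if $r>\rho_\delta$, and $\rho\le F(r)$ on it. This proves global existence and both bounds on $\rho(t)$.

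*Growth of the bound.* If $\mu=0$, then $\rho_\delta^2=2(\nu\delta^2/c^2+4k_R)/k$ and $F(r)=4r/3$. If $\mu>0$, the root $r=\rho_\delta$ satisfies
$$kr=\frac{\mu\delta^2}{c^2}+\frac{k\nu r}{2\ell(r)}+\frac{\nu\delta^2/c^2+4k_R}{r}.$$
Thus $r\ge\mu\delta^2/(kc^2)$, and the last two terms are $O(1)$. Finally, $F(r)-r\le\nu/(4\mu)$. This proves (4). ∎

## Appendix B: Proof of Lemma 3

Constants here may depend on $N$. Put $\varepsilon=\beta^{-2N}$ and $T=\beta/\varepsilon$. We first construct $X$ and $B=-\Omega$ satisfying
$$X'=B\times X,\qquad B'=AX+O(\varepsilon). \tag{11}$$

*Turning over.* Let $e_1\perp n$ be the unit vector at azimuth $\phi$, and let $e_2=n\times e_1$. For polynomials $y_1(z),y_2(z)$ and $\sigma=\sqrt{1-z^2}$, set
$$X=\sigma e_1+zn,\qquad B=\beta n+\sigma(y_1e_1-y_2e_2).$$
The equation $X'=B\times X$ holds if $z'=(1-z^2)y_2$ and $\phi'=\beta-zy_1$. Then $\sigma'=-\sigma zy_2$, and differentiation gives $B'-AX=\sigma(E_1e_1+E_2e_2)$, where
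$$E_1=\beta y_2-a+(1-z^2)y_2\,\partial_zy_1-2zy_1y_2,$$
$$E_2=\beta y_1-(1-z^2)y_2\,\partial_zy_2+z(y_2^2-y_1^2).$$

For $y=(y_1,y_2)$, this has the form $(E_2,E_1)=\beta y-(0,a)-Q(y,y)$. Here $Q$ is bilinear, independent of $\beta$, and maps polynomials to polynomials. Define
$$y^{(0)}=(0,a),\qquad y^{(j)}=\sum_{i+l=j-1}Q(y^{(i)},y^{(l)}),\qquad y=\sum_{j=0}^{N-1}\beta^{-2j-1}y^{(j)}.$$
The terms of orders $1,\beta^{-2},\dots,\beta^{-2N+2}$ cancel. Thus $E_1,E_2=O(\varepsilon)$ uniformly for $|z|\le1$, which is (11).

Take $z(0)=0$, so that $z=\tanh\int_0^\tau y_2$. Since $y_2=a/\beta+O(\beta^{-3})$, for large $\beta$ we have
$$\sigma(\tau)\le2e^{-|a\tau|/(2\beta)},\qquad |X-\operatorname{sgn}(a\tau)n|\le2\sigma. \tag{12}$$

*Starting and stopping the spin.* Let $\chi=1$ on $[-T/2,T/2]$, decreasing linearly to $0$ at $\pm T$. Replace $B$ by $\chi B$, and continue $X$ outside $[-T/2,T/2]$ by solving $X'=B\times X$ with the new $B$.

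On the two outer intervals, $|X-\operatorname{sgn}(a\tau)n|$ changes at rate at most $|B\times n|\le C\sigma$, where $\sigma$ is still the function in (12). Both $\sigma$ and its integral over these intervals are $O(\varepsilon)$, because $T/\beta=\beta^{2N}$. Hence, on these intervals,
$$X=\operatorname{sgn}(a\tau)n+O(\varepsilon),\qquad AX=O(\varepsilon),\qquad B'=O(\beta/T+\varepsilon)=O(\varepsilon).$$
So (11) holds on $[-T,T]$, with $B(\pm T)=0$. By these estimates and (12), the mean $\bar X$ of $X$ over $[-T,T]$ is $O(\beta/T+\varepsilon)=O(\varepsilon)$.

*Closing the motion.* Set
$$P(\tau)=-\int_{-T}^\tau(X-\bar X),\qquad L=-S^{-1}(B+AP),\qquad Z=M^{-1}(P,L).$$
Then $\Omega=-B$, $MZ'=-(X,0)+O(\varepsilon)$, $|Z|\le CT$ and $Z(\pm T)=0$.

Extend $X$ evenly and $Z$ oddly about $\pm T$. The extension is Lipschitz, has period $4T$, and preserves the first two conditions of Definition 1. The function $X\cdot V$ is odd about $T$, so its integral over a period vanishes. Therefore $|\int_0^\tau X\cdot V|\le CT^2$ for all $\tau$. This is a $(C_N\varepsilon,C_NT)$-holding motion. ∎

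## Appendix C: Proof of Lemma 5

Suppose a trajectory in Problem 1 reaches distance $D$. We may assume that $D/\delta$ exceeds any fixed constant, since otherwise the claim holds. Take $\mathcal I$ from Lemma 4. Let the unit vector $n$ span $\ker(A+A^\top)$, put $X=x/|x|$, and let $X_\perp$ be its component orthogonal to $n$. By (8),
$$\int_{\mathcal I}|X_\perp|^2\le C\delta/D. \tag{13}$$

*Departures from the axis are frequent.* Let $\Delta=K\delta/D$, with a constant $K$ chosen below. We may assume $\Delta\le1/8$ and $\delta\le kD/16$. Place $\lfloor1/\Delta\rfloor$ consecutive cells of length $\Delta$ in $\mathcal I$. Call a cell *aligned* if $|X_\perp|\le1/2$ throughout it.

On an aligned cell, $n\cdot x$ has constant sign and magnitude at least $D/4$. Multiply $n\cdot\dot P=n\cdot(-kx-cv+d_v)$ by the tent function of height one on the cell and integrate by parts. This gives
$$\frac{kD\Delta}8\le\Big(\frac{2\bar m}\Delta+c\Big)\int_{\rm cell}|\zeta|+\delta\Delta,$$
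and hence
$$\int_{\rm cell}|\zeta|\ge\frac{kK\delta\Delta}{16(2\bar m+c)}.$$
Choose $K$ so that the right side equals $12\delta\Delta/c$. By (8), at most $1/(4\Delta)$ cells are aligned.

Discard the aligned cells and the last cell, and keep every second remaining cell. We obtain at least $1/(4\Delta)$ times $t_j$ with $|X_\perp(t_j)|>1/2$, such that the intervals $[t_j,t_j+\Delta)$ are disjoint and lie in $\mathcal I$.

*Each departure has a minimum cost.* Let $u=\eta D^{-1/2}$, with $\eta\le1$ a small constant. Theorem 1 gives $D\le C\delta^2$, so $u\le\Delta$ for small $\eta$.

On $\mathcal I$ we have $|\zeta|\le C\rho\le CD$. Thus $|\dot\omega|\le CD$ by (9), and $|\dot X-X\times\omega|\le|v|/|x|\le C$. Let $Y$ solve $\dot Y=Y\times\omega(t_j)$ with $Y(t_j)=X(t_j)$. Since this flow is an isometry, for small $\eta$ we have
$$|X-Y|\le C(Du^2+u)\le C\eta\le\tfrac18\qquad\text{on }[t_j,t_j+u].$$

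The vector $Y$ rotates uniformly. Whatever its rate, its rotation angle modulo $2\pi$ lies in $[0,1/8]$ for at least a fraction $1/(16\pi)$ of this interval. At those times $|Y-X(t_j)|\le1/8$, so $|X_\perp|\ge1/4$.

Summing over $j$ gives
$$\int_{\mathcal I}|X_\perp|^2\ge\frac1{4\Delta}\cdot\frac u{256\pi}\ge\frac{\sqrt D}{C\delta}.$$
Together with (13), this yields $D^{3/2}\le C\delta^2$. ∎
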